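# On the Limits of Transferable Canonicalization: Rank versus Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A cheap way to make a point cloud network rotation invariant is to evaluate it in a few poses chosen from the input. Levin, Ma, Díaz, and Villar use one pose, given by the SVD, and prove that the resulting model transfers across sizes away from an exceptional set. We determine how far any choice of $m$ weighted poses can improve this guarantee. For clouds in $\mathbb R^k$, the optimal worst-case distance to a continuously transferable model is $\Theta(m^{-1/r})$, where $r=\lfloor k/2\rfloor$ is the rank of $\mathsf O(k)$. The optimal distance to a Lipschitz transferable model with a fixed constant is $\Theta(m^{-1/D})$, where $D=k(k-1)/2$ is the dimension of $\mathsf O(k)$. In three dimensions, accuracy $\varepsilon$ therefore costs $\Theta(\varepsilon^{-1})$ poses for the first notion and $\Theta(\varepsilon^{-3})$ for the second. The latter is the cost of a fixed grid of rotations that ignores the input.

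## 1 Introduction

Levin, Ma, Díaz, and Villar [1] call an any-dimensional model *transferable* if it extends continuously to a limit space containing inputs of every size. If the extension is Lipschitz, they also obtain convergence rates and generalization bounds. For point clouds, the limit objects are probability measures up to orthogonal transformations.

Their point cloud architecture SVD-DS aligns the input with its singular vectors and applies a normalized DeepSet. It is locally Lipschitz transferable outside a degenerate set, but its constants blow up near that set [1, §5.3]. As they point out, every canonicalization has some discontinuity [2]. For clouds of $n$ points, weighted averages over $O(n^{k-1})$ poses restore continuity [2], at a cost that grows with $n$. This leads to the following question.

> *How close to transferable can a model be if it evaluates its backbone in only $m$ poses, whatever the size of the input?*

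The baseline is a fixed grid in $\mathsf O(k)$, which approximates the full group average to within $O(m^{-1/D})$. To do better, a model must use its input to discard most of the group.

We find that a continuous rule can discard everything except a bounded number of tori of dimension $r$, and that it can go no further. A Lipschitz rule cannot discard enough to change the exponent at all. Thus the two notions of transferability in [1] have polynomially different costs for every $k\ge3$.

**Our contributions.**

(*The rate for continuous transferability*) We prove matching upper and lower bounds of order $m^{-1/r}$. The lower bound allows arbitrary poses and weights, including learned ones. It also has a version for randomly sampled clouds.

(*A reduction to maximal tori*) The upper bound follows from a structure theorem for every compact Lie group acting isometrically on a metric space. It covers inputs with arbitrary stabilizers.

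(*The rate for Lipschitz transferability*) For every fixed Lipschitz constant, we show that choosing poses from the input improves on a fixed grid by at most a constant factor.

**Notation.** Fix $k\ge2$ and $p\in[1,\infty)$. Except where a general group is specified, $G=\mathsf O(k)$, metrized by the operator norm $\|\cdot\|$. Positive constants $c,C$ depend only on $k$ and $p$ and may change between occurrences. Haar measures have mass one. We write $G_y$ for a stabilizer and $Y^H$ for the points of $Y$ fixed by $H$.

**Outline.** Section 2 defines the quantity we study. Sections 3 and 4 state the two rates, and Section 5 applies them to point cloud networks. The appendices contain the proofs and discuss limitations.

### Related work

**Canonicalization and frames.** Frame averaging is due to Puny et al. [3], and weighted versions appear in [2, 4]. The closest work is that of Dym, Lawrence, and Siegel [2]. Besides the two results quoted above, they ask how small weighted frames for rotations can be. We answer an approximate version of that question, uniformly in the cloud size. Recent work on canonicalization proves local Lipschitz continuity almost everywhere at a fixed size [5] and relates continuity to generalization [6].

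**Approximate symmetry and any-dimensional learning.** Tahmasebi and Weber [7] show that logarithmically many input-independent elements of a finite group give approximate invariance in $L^2$. Our poses depend on the input, and our errors are uniform. Universality and sampling rates for any-dimensional models are studied in [8, 9]. We know of no earlier sharp tradeoff between the number of poses and transferability.

**Sources of the techniques.** The upper bound rests on Oliver's fixed-point-free actions on disks [10]. That such phenomena make Borsuk–Ulam theorems fail is known [11], and Lemma A.3 belongs to that circle of ideas. The topological lower bound uses a lemma of Özaydin and Volovikov [12, 13]. Measuring discontinuity by Borsuk–Ulam arguments goes back to Dubins and Schwarz [14]. Our use of hypercontractivity follows Bogdanov and Mossel's bound on extracting common randomness from correlated sources [15].

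## 2 How to measure a failure to transfer

Let $\mathcal P$ be the compact space of probability measures on the closed unit ball of $\mathbb R^k$, with the Wasserstein metric $W_p$. The group acts isometrically by pushforward, and

$$W_p(g\mu,g'\mu)\le\|g-g'\|.\tag{1}$$

A *cloud* $X$ is a nonempty finite list of points in the ball, and $\mu_X$ is its empirical measure. The symmetrized metric is $\overline d(\mu,\mu')=\min_gW_p(g\mu,\mu')$.

For $1\le L<\infty$, let $\mathcal T_L$ be the set of invariant $L$-Lipschitz functions $\mathcal P\to\mathbb R$. Let $\mathcal T_\infty$ be the set of invariant continuous functions. These are the $L$-Lipschitz transferable and continuously transferable scalar models of [1], with inputs restricted to the ball.

**Definition 2.1.** A *backbone* is a $1$-Lipschitz function $h:\mathcal P\to\mathbb R$. A *frame of size $m$* is a rule $F$ that assigns to every cloud $X$ poses $g_1(X),\dots,g_m(X)\in G$ and nonnegative weights $w_i(X)$ summing to one. It turns $h$ into the model

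$$Fh(X)=\sum_{i=1}^m w_i(X)\,h\big(g_i(X)\mu_X\big).$$

We do not assume that the rule is continuous or equivariant. It may depend on the size and the ordering of the cloud.

**Definition 2.2.** For $L\in[1,\infty]$, the *transferability defect* of $F$ is

$$\Delta_L(F)=\sup_h\ \inf_{f\in\mathcal T_L}\ \sup_X\,|Fh(X)-f(\mu_X)|,$$

where $h$ ranges over backbones and $X$ over clouds of all sizes. We write $\Delta_L(m)$ for its infimum over frames of size $m$.

## 3 Continuous transferability is governed by the rank

**Theorem 3.1.** *For all $m\ge1$,*

$$c\,m^{-1/r}\le\Delta_\infty(m)\le C\,m^{-1/r},\qquad r=\lfloor k/2\rfloor.$$

*The upper bound is attained by a frame whose outputs are exactly invariant under orthogonal transformations, permutations, and duplication of the cloud.*

For the upper bound, we discretize the following exact construction.

**Theorem 3.2.** *Let $G$ be any compact Lie group, with maximal torus $T$. There is an integer $s=s(G)$ with the following property. Whenever $G$ acts continuously by isometries on a metric space $Y$, there are probability measures $\Phi(y)$ on $Y$ such that*

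1. *$\Phi(gy)=\Phi(y)$ for all $g\in G$ and $y\in Y$;*
2. *$\Phi$ is continuous for the Wasserstein-1 metric;*
3. *$\Phi(y)$ is supported on a union of at most $s$ sets of the form $aTb\cdot y$, with $a,b\in G$.*

The lower bound in Theorem 3.1 shows that, for $\mathsf O(k)$, the torus $T$ cannot be replaced by one of smaller dimension. Appendix A proves Theorem 3.2 and the upper bound. Appendix B proves the lower bound.

The obstruction also appears under the sampling scheme of [1]. Let $R(n)=\sup_{\mu}\mathbb E\,W_1(\mu_X,\mu)$, where $X$ consists of $n$ independent points from $\mu\in\mathcal P$. Then $R(n)\to0$, and $R(n)\le Cn^{-1/k}$ for $k\ge3$ [16].

**Proposition 3.3.** *For every Borel frame $F$ of size $m$ and every $n$, there is $\mu\in\mathcal P$ with the following property. If $X,X'$ are independent $n$-point samples from $\mu$, each transformed by an independent Haar element of $G$, then*

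$$\mathbb E\sup_h|Fh(X)-Fh(X')|\ge c\,m^{-1/r}-2R(n).$$

## 4 Lipschitz transferability is governed by the dimension

The quantitative guarantees of [1] require a Lipschitz constant. Fixing that constant changes the exponent.

**Theorem 4.1.** *For all $m\ge1$ and $1\le L<\infty$,*

$$c\,e^{-CL^2}m^{-1/D}\le\Delta_L(m)\le C\,m^{-1/D},\qquad D=k(k-1)/2.$$

*The upper bound is attained by poses and weights that do not depend on the input.*

To beat the grid by a power of $m$, one must therefore allow $L$ to grow at least like $\sqrt{\log m}$. It also follows that for $k\ge3$ no map $\Phi$ as in Theorem 3.2 is Lipschitz on $\mathcal P$.

The hard inputs are spheres covered with small random bumps. They have no approximate symmetries beyond the scale of the bumps, yet every rule that selects few poses is sensitive to a slight change in the bump heights. The proof is in Appendix C.

## 5 Consequences for point cloud networks

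The table gives the optimal number of poses for defect $\varepsilon$, up to constant factors.

| Target class | $k=2$ | $k=3$ | $k=4$ | General $k$ |
|---|---|---|---|---|
| Continuously transferable | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ | $\varepsilon^{-\lfloor k/2\rfloor}$ |
| $L$-Lipschitz transferable, $L$ fixed | $\varepsilon^{-1}$ | $\varepsilon^{-3}$ | $\varepsilon^{-6}$ | $\varepsilon^{-k(k-1)/2}$ |

The lower bounds already hold for the backbones used in [1].

**Corollary 5.1.** *The lower bounds in Theorems 3.1 and 4.1 remain true when $h$ ranges only over $1$-Lipschitz normalized DeepSets with ReLU activations. They also remain true after discarding all clouds below a given size and a Lebesgue-null set of clouds of each size.*

SVD-DS is a frame of size one, and averaging over the signs of the singular vectors gives a frame of size $2^k$. By the corollary, neither can be repaired with a bounded number of further poses, whether these come from higher moments or from a learned network. Some normalized DeepSet backbone will still fail to be transferable. The proof is in Appendix D.

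## A Averaging over tori: proofs of the upper bounds

In Sections A.1 and A.2, $G$ is an arbitrary compact Lie group with a bi-invariant metric, and constants may depend on $G$. All $G$-spaces are metric spaces with continuous isometric actions. All representations are real, finite-dimensional, and orthogonal. We use four published facts.

- **(F1) Slice theorem** [17, §II.5]. If $y_j\to y$, there are $g_j\to e$ with $G_{y_j}\subseteq g_jG_yg_j^{-1}$ for large $j$. Every orbit has an invariant open neighborhood that retracts equivariantly onto it. A free action defines a principal bundle.
- **(F2)** [18]. A fiber bundle with contractible fiber over a metrizable base has a section.
- **(F3) Mostow–Palais theorem** [17, Ch. VI]. A compact smooth $G$-manifold embeds equivariantly in a representation.
- **(F4) Oliver's theorem** [10]. A compact Lie group with nonabelian identity component acts smoothly on some closed disk with no point fixed by the whole group.

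Let $G_0$ be the identity component and $N=[G_0,G_0]$. Write $\operatorname{Lie}(G)=\mathfrak z\oplus\mathfrak s$, where $\mathfrak z$ is the center and $\mathfrak s=\operatorname{Lie}(N)$ is semisimple.

### A.1 Breaking a nonabelian symmetry

Assume $N\ne\{e\}$. The first lemma is the commutator argument of Solovay and Kitaev [19].

**Lemma A.1.** *There is $\delta_0>0$ such that if every point of $N$ is within $\delta_0$ of a closed subgroup $H$, then $N\subseteq H$.*

*Proof.* Let $\operatorname{Ad}$ denote the adjoint action on $\mathfrak s$. Then $S=\operatorname{Ad}(N)$ is the identity component of $\operatorname{Ad}(G)$. Put $A=\operatorname{Ad}(H)\cap S$ and $\delta=\max_{x\in S}\operatorname{dist}(x,A)$, in operator norm. By decreasing $\delta_0$ we can make $\delta$ as small as we wish, uniformly in $H$.

Write any $x\in S$ as $a\exp y$, with $a\in A$ and $\|y\|\le C\delta$. The Lie algebra of $S$ has a basis consisting of brackets. Hence $y=\sum_{i\le\dim S}[u_i,v_i]$ with $\|u_i\|,\|v_i\|\le C\sqrt\delta$. Choose $\alpha_i,\beta_i\in A$ within $\delta$ of $\exp u_i$ and $\exp v_i$. Then

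$$\alpha_i\beta_i\alpha_i^{-1}\beta_i^{-1}=I+[\alpha_i-I,\beta_i-I]\,\alpha_i^{-1}\beta_i^{-1}=I+[u_i,v_i]+O(\delta^{3/2}).$$

The product of these commutators lies in $A$ and equals $\exp y+O(\delta^{3/2})$. Thus $\delta\le C\delta^{3/2}$, which forces $\delta=0$.

It follows that $\operatorname{Lie}(H)$ projects onto $\mathfrak s$ along $\mathfrak z$. Taking brackets gives $\mathfrak s\subseteq\operatorname{Lie}(H)$. ∎

There are finitely many nonzero $G$-invariant ideals $\mathfrak n\subseteq\mathfrak s$. Let $K_{\mathfrak n}$ be the kernel of the action of $G$ on $\mathfrak n$. The Lie algebra of $G/K_{\mathfrak n}$ contains a copy of $\mathfrak n$, so (F4) applies to this quotient.

**Lemma A.2.** *There is a representation $V$ with the following property. If $H$ is a closed subgroup and $V^H$ is $G$-invariant, then either $N\subseteq H$, or $H\subseteq K_{\mathfrak n}$ for some $\mathfrak n$.*

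*Proof.* The functions $\operatorname{dist}(\cdot,H)$ are uniformly bounded and $1$-Lipschitz. By the Arzelà–Ascoli and Peter–Weyl theorems, one finite-dimensional left-invariant subspace $V\subset C(G)$ approximates all of them uniformly within $\delta_0/2$. After averaging over $H$, the approximant $v$ of $\operatorname{dist}(\cdot,H)$ lies in $V^H$.

Suppose $V^H$ is $G$-invariant, and let $\widehat H\supseteq H$ be the kernel of the action on it. This is a closed normal subgroup. The function $v$ is constant on $\widehat H$, so every point of $\widehat H$ is within $\delta_0$ of $H$. If $\mathfrak s\subseteq\operatorname{Lie}(\widehat H)$, Lemma A.1 gives $N\subseteq H$.

Otherwise, let $\mathfrak n\ne0$ be the orthogonal complement of $\operatorname{Lie}(\widehat H)\cap\mathfrak s$ in $\mathfrak s$. It is $G$-invariant, and hence an ideal. For $h\in H$ and $y\in\mathfrak n$, the curve $h\exp(ty)h^{-1}\exp(-ty)$ lies in $\widehat H$. Differentiating gives $\operatorname{Ad}_hy-y\in\operatorname{Lie}(\widehat H)\cap\mathfrak n=0$. ∎

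**Lemma A.3.** *There are proper closed subgroups $H_1,\dots,H_t$, depending only on $G$, such that every $G$-space $Y$ with $Y^N=\emptyset$ is covered by invariant open sets $U_1,\dots,U_t$ admitting continuous equivariant maps $U_i\to G/H_i$.*

*Proof.* We construct a nowhere-zero equivariant map from $Y$ to a representation $E$ that does not depend on $Y$ and has $E^G=0$. It has two kinds of components.

(*Components from stabilizers*) Let $P_y$ be the orthogonal projector onto $V^{G_y}$, so that $P_{gy}=gP_yg^{-1}$. If $y_j\to y$, then (F1) gives $V^{G_{y_j}}\supseteq g_jV^{G_y}$ with $g_j\to e$. Thus the rank of $P_y$ is lower semicontinuous. Each set $Y_\ell=\{y:\operatorname{rank}P_y=\ell\}$ is therefore locally closed, and $P_y$ is continuous on it. On $Y_\ell$ define

$$\varphi_\ell(y)=P_y-\int_G gP_yg^{-1}\,dg.$$

This bounded equivariant map takes values in the orthogonal complement of the invariants in $\operatorname{End}(V)$. It vanishes only when $V^{G_y}$ is $G$-invariant.

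(*Components from disks*) The invariant set $Y_{\mathfrak n}=\{y:G_y\subseteq K_{\mathfrak n}\}$ is open by (F1). The group $G/K_{\mathfrak n}$ acts freely on $Y_{\mathfrak n}/K_{\mathfrak n}$. Let $\mathbb D$ be its disk from (F4). By (F1) and (F2), the associated bundle with fiber $\mathbb D$ has a section. Such a section is an equivariant map $Y_{\mathfrak n}/K_{\mathfrak n}\to\mathbb D$.

Embed $\mathbb D$ in a representation by (F3), and project onto the orthogonal complement of the invariant vectors. No point of $\mathbb D$ is fixed, so none is sent to zero. We obtain a bounded, continuous, nowhere-zero equivariant map $\varphi_{\mathfrak n}$ on $Y_{\mathfrak n}$.

(*Assembly*) By Lemma A.2, at each $y\in Y$ one of these finitely many maps is defined and nonzero. The domain of each map is closed in an invariant open set $O$. Extend the map boundedly to $O$ by Tietze's theorem, and average over $G$ to restore equivariance. Then multiply by $\min\{1,\operatorname{dist}(\cdot,Y\setminus O)\}$ and extend by zero. The direct sum of the resulting maps is the required $\varphi:Y\to E\setminus\{0\}$.

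By (F1) and compactness, the unit sphere of $E$ is covered by finitely many invariant open sets that retract onto orbits $G/H_i$. Each $H_i$ is proper because $E^G=0$. Pull this cover back by $\varphi/\|\varphi\|$. ∎

### A.2 Proof of Theorem 3.2

We use induction on the pair (dimension, number of components), ordered lexicographically. If $N$ is trivial, then $G_0=T$. In this case let $\Phi(y)$ be the law of $gy$ for Haar $g$, and take $s=|G/G_0|$.

Otherwise, apply Lemma A.3 to the invariant open set $Y^\circ=Y\setminus Y^N$. Let $S_i\subseteq U_i$ be the preimage of the identity coset. It is an $H_i$-space, so induction gives a map $\Phi_i$ on it. For $y\in U_i$, choose $g$ with $gy\in S_i$ and set $\Psi_i(y)=\Phi_i(gy)$. Two choices of $g$ differ by an element of $H_i$, so $\Psi_i$ is well defined and $G$-invariant.

To see that $\Psi_i$ is continuous, let $y_j\to y$ in $U_i$ and $g_jy_j\in S_i$. Every subsequence has a further subsequence along which $g_j$ converges to some $g$. Since $S_i$ is closed in $U_i$, we have $gy\in S_i$, and along that subsequence $\Phi_i(g_jy_j)\to\Phi_i(gy)=\Psi_i(y)$.

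Combine the $\Psi_i$ by an invariant partition of unity into a continuous invariant map $\Psi$ on $Y^\circ$. Every torus of $H_i$ lies in a conjugate of $T$. Hence $\Psi$ satisfies property 3 with $s=\sum_is(H_i)$.

It remains to treat $Y^N$. Let $Z$ be the identity component of the center of $G_0$. It is normal in $G$, it lies in $T$, and $G_0=ZN$. Let $\kappa=uz$, where $u$ is uniform on a set of representatives of $G/G_0$ and $z$ is independently Haar on $Z$. The image of $\kappa$ in $G/N$ is Haar distributed.

For $y\in Y^\circ$, draw $g\in G$ independently of $\kappa$ so that $gy$ has law $\Psi(y)$. For $y\in Y^N$, take $g=e$. Define $\Phi(y)$ to be the law of $\kappa gy$. On $Y^N$ this is the invariant measure of the orbit, so $\Phi$ is invariant everywhere. Since $uZaTb=uaTb$, property 3 holds after multiplying $s$ by $|G/G_0|$.

The map $\Phi$ is continuous on $Y^\circ$. Now let $x\in Y^N$ and $y\in Y$, and take the random element $g$ associated with $y$. Because $gx$ is fixed by $N$, the point $\kappa gx$ has law $\Phi(x)$. The coupling $(\kappa gx,\kappa gy)$ shows that $\Phi(x)$ and $\Phi(y)$ are at Wasserstein distance at most $d(x,y)$. This proves continuity at $x$. ∎

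### A.3 Upper bounds in Theorems 3.1 and 4.1

Apply Theorem 3.2 to $\mathsf O(k)$ acting on $\mathcal P$. For every backbone $h$, the function $f(\mu)=\int h\,d\Phi(\mu)$ belongs to $\mathcal T_\infty$.

By (1), for $\varepsilon\le1$ the support of $\Phi(\mu)$ is covered by $C\varepsilon^{-r}$ balls of radius $\varepsilon$ centered on the orbit of $\mu$. Move the mass of $\Phi(\mu)$ to the nearest centers, making this choice once for each orbit. For a cloud $X$ on that orbit, write the centers as $g_i(X)\mu_X$ and their masses as $w_i(X)$. Then $Fh(X)$ depends only on the orbit of $\mu_X$, and $|Fh(X)-f(\mu_X)|\le\varepsilon$. This proves $\Delta_\infty(m)\le Cm^{-1/r}$ for large $m$. For the remaining $m$, one point per orbit gives error at most $2$.

For Theorem 4.1, the Haar average $\int h(g\mu)\,dg$ belongs to $\mathcal T_1$. Move Haar measure to a $Cm^{-1/D}$-net of $G$ with at most $m$ points, and apply (1). ∎

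## B A topological obstruction: proofs of the lower bounds in Section 3

### B.1 Symmetrizing an arbitrary frame

For a probability measure $\nu$ on $G$, let $\nu\cdot\mu$ be the law of $g\mu$ with $g\sim\nu$. Let $\mathcal W$ be the Wasserstein-1 distance between laws on $(\mathcal P,W_1)$. Using the same $g$ on both sides gives

$$\mathcal W(\nu\cdot\mu,\nu\cdot\mu')\le W_1(\mu,\mu').\tag{2}$$

Fix a frame $F$ of size $m$ and $\eta>0$. Choose finitely many clouds $X_j$ such that the open $\eta$-balls around the $\mu_{X_j}$ cover $\mathcal P$. Let $(\chi_j)$ be a subordinate continuous partition of unity. Given $\mu$, draw a Haar element $U$, then draw $j$ with probability $\chi_j(U\mu)$, and put

$$\nu_\mu=\sum_iw_i(X_j)\,\delta_{g_i(X_j)U}.\tag{3}$$

This random measure has at most $m$ atoms and satisfies:

- **(a)** $\nu_{u\mu}$ has the law of $\nu_\mu$ translated on the right by $u^{-1}$;
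- **(b)** for each Borel $A\subseteq G$, the map $\mu\mapsto\mathbb E\,\nu_\mu(A)$ is continuous in total variation.

Property (a) follows by substituting $Uu$ for $U$. Property (b) follows by dominated convergence.

**Lemma B.1.** *Let $\nu,\nu'$ be any outcomes of $\nu_\mu,\nu_{\mu'}$. For finite $L$,*

$$\mathcal W(\nu\cdot\mu,\nu'\cdot\mu)\le2\Delta_L(F)+(L+1)\big(W_p(\mu,\mu')+2\eta\big).$$

*If $\mu=\mu'$, the left side is also at most $2\Delta_\infty(F)+o(1)$ as $\eta\to0$, uniformly in $\mu$ and the outcomes.*

*Proof.* The two selected clouds $X,X'$ satisfy $\overline d(\mu_X,\mu_{X'})\le W_p(\mu,\mu')+2\eta$. By (2) and Kantorovich duality,

$$\mathcal W(\nu\cdot\mu,\nu'\cdot\mu)\le W_p(\mu,\mu')+2\eta+\sup_h|Fh(X)-Fh(X')|,$$

where $h$ ranges over functions that are $1$-Lipschitz for $W_1$. These are backbones because $W_1\le W_p$. Comparing $Fh$ with an approximant in $\mathcal T_L$ gives the first claim.

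For the second, fix $\tau>0$. Modulo constants, these functions $h$ have a finite uniform $\tau$-net. For each member of the net, choose $f\in\mathcal T_\infty$ within $\Delta_\infty(F)+\tau$ of $Fh$. These finitely many functions $f$ are uniformly continuous in $\overline d$. For small $\eta$, the supremum is therefore at most $2\Delta_\infty(F)+5\tau$. ∎

### B.2 Some input forces the poses to spread

We use the Özaydin–Volovikov lemma [12, 13] in the following form. Let $q$ be prime, and let $\Gamma=(\mathbb Z/q)^r$ act freely and cellularly on a finite $(d-1)$-connected cell complex $\Omega$. If $E$ is a representation with $\dim E\le d$ and $E^\Gamma=0$, then every continuous equivariant map $\Omega\to E$ has a zero.

**Proposition B.2.** *Let $(\nu_\mu)$ be any random probability measures on $G$ with at most $m$ atoms that satisfy (a) and (b). For some $\mu$, two independent copies $\nu,\nu'$ of $\nu_\mu$ satisfy*

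$$\mathbb E\,\mathcal W(\nu\cdot\mu,\nu'\cdot\mu)\ge c\,m^{-1/r}.$$

*Proof.* Let $T=\mathsf{SO}(2)^r$ rotate the consecutive coordinate planes. For a prime $q$ chosen at the end, let $\Gamma\cong(\mathbb Z/q)^r$ be the $q$-torsion subgroup of $T$, and put $d=q^r$.

(*A highly connected family of inputs*) Set $\lambda=1/(8q\sqrt r)$. Consider the points $\sum_{j\le r}t_je_{2j-1}$ with $t_j\in\{2q\lambda,(2q+1)\lambda,\dots,(4q-1)\lambda\}$. There are $(2q)^r\ge2d$ of them; choose distinct ones $x_1,\dots,x_{2d}$. They have norm below $1/2$, their $T$-orbits are $\lambda$-separated, and

$$|tx_a-x_a|\ge\|t-I\|/(4\sqrt r)\qquad(t\in T).$$

Let $\sigma$ be a mixture of the uniform measures on the unit circles of the $r$ planes, with distinct positive weights. The eigenspaces of its second moment matrix $\Sigma$ are these planes and, for odd $k$, the last axis. The stabilizer $G_\Sigma$ is block diagonal and consists of at most $2^k$ cosets of $T$.

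Take the product of $2d$ copies of the simplex of probability measures on $\Gamma$, and let $\Omega$ be the $d$-skeleton of this convex polytope. It is $(d-1)$-connected. Every $z=(z_1,\dots,z_{2d})\in\Omega$ has at least $d$ coordinates that are point masses. In particular, $\Gamma$ acts freely on $\Omega$ by simultaneous translation. Define

$$\mu_z=\frac12\sigma+\frac1{4d}\sum_{a=1}^{2d}\sum_{\gamma\in\Gamma}z_a(\gamma)\,\delta_{\gamma x_a}.$$

The map $z\mapsto\mu_z$ is $\Gamma$-equivariant and continuous in total variation.

(*These inputs have few approximate symmetries*) Fix $z$ and write $\mu=\mu_z$. If $z_a$ is a point mass, the support of $\mu$ meets $Tx_a$ in exactly one point. Such points carry total mass at least $1/4$. Integrating $\operatorname{dist}(\cdot,\operatorname{supp}\mu)$ against $t\mu$ gives

$$W_1(t\mu,\mu)\ge\tfrac14\min\{\lambda,\ \|t-I\|/(4\sqrt r)\}\qquad(t\in T).\tag{4}$$

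Let $\beta=c_1/q$ and $A=\{u\in G:W_1(u\mu,\mu)\le\beta\}$. We claim that, for small $c_1$, the set $A$ is covered by $2^k$ sets of diameter at most $1/q$.

The matrix $\int(2|x|-1)_+\,xx^\top d\mu$ depends equivariantly on $\mu$, is $C$-Lipschitz in $W_1$, and equals $\Sigma/2$ here. Thus $\|u\Sigma-\Sigma u\|\le C\beta$ for $u\in A$, and the off-diagonal blocks of $u$ have norm $O(\beta)$. Taking polar factors of the diagonal blocks gives $\ell\in G_\Sigma$ with $\|u-\ell\|\le C\beta$.

Suppose $u,u'\in A$ give $\ell,\ell'$ in the same coset of $T$. By (1), $t=\ell^{-1}\ell'$ satisfies $W_1(t\mu,\mu)\le C\beta$. For small $c_1$ this is below $\lambda/4$, so (4) gives $\|t-I\|\le C\beta$. Hence $\|u-u'\|\le C\beta\le1/q$, which proves the claim.

(*Labeling the poses*) For $g\in G$ and $j\le r$, let $v_j(g)=g(e_{2j-1}-ie_{2j})\in\mathbb C^k$. Right multiplication by $t\in T$ multiplies $v_j(g)$ by the $j$th phase of $t$. Select the first entry of largest modulus in $v_j(g)$, and round its phase down to a $q$th root of unity. Doing this for every $j$ defines a Borel map $\pi:G\to\Gamma$ with $\pi(g\gamma)=\pi(g)\gamma$.

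The selected entries have modulus at least $\sqrt{2/k}$. On a set of diameter $1/q$, each of the $k^r$ possible selections therefore determines the phases up to $O(1/q)$, so $\pi$ takes $O(1)$ values there. By the claim,

$$|\pi(gA)|\le C_1\qquad\text{for every }g\in G\text{ and }z\in\Omega.\tag{5}$$

(*Forcing a uniform label*) Define $\psi:\Omega\to\mathbb R^\Gamma$ by

$$\psi(z)(\gamma)=\mathbb E\,\nu_{\mu_z}\big(\pi^{-1}(\gamma^{-1})\big)-1/d.$$

By (a) and (b), this map is equivariant and continuous. Its values lie in the zero-sum subspace, which has dimension $d-1$ and no nonzero invariant vector. Hence $\psi(z)=0$ for some $z$. Take $\mu=\mu_z$.

Condition on $\nu'$, and let $g_i'$ be its atoms. By independence and (5),

$$\mathbb E\Big[\nu\Big(\bigcup_ig_i'A\Big)\,\Big|\,\nu'\Big]\le C_1m/q^r.$$

By Bertrand's postulate, we may choose $q\le Cm^{1/r}$ so that this is at most $1/2$. For $g$ outside the union, $g\mu$ is at $W_1$-distance more than $\beta$ from the support of $\nu'\cdot\mu$. Therefore $\mathbb E\,\mathcal W(\nu\cdot\mu,\nu'\cdot\mu)\ge\beta/2\ge cm^{-1/r}$. ∎

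*Proof of the lower bound in Theorem 3.1.* Apply Proposition B.2 to (3), use Lemma B.1, and let $\eta\to0$. ∎

*Proof of Proposition 3.3.* Draw an $n$-point sample $S$ from $\mu$ and an independent Haar element $U$. Put $X=US$ and $\nu_\mu=\sum_iw_i(X)\delta_{g_i(X)U}$. Property (a) holds as before. Property (b) holds because $\mu\mapsto\mu^{\otimes n}$ is continuous in total variation. For two independent copies, (2) and duality give

$$\mathcal W(\nu\cdot\mu,\nu'\cdot\mu)\le\sup_h|Fh(X)-Fh(X')|+W_1(\mu_S,\mu)+W_1(\mu_{S'},\mu).$$

Take expectations at the measure given by Proposition B.2. ∎

## C Noise sensitivity: proof of the lower bound in Section 4

Let $\xi,\xi'$ be standard Gaussian sequences whose coordinate pairs are independent and have correlation $\rho\in(0,1)$. Nelson's hypercontractive inequality [20] gives $\mathbb E\,\alpha(\xi)\alpha(\xi')\le\|\alpha\|_{1+\rho}^2$. For measurable $\alpha$ with values in $[0,1]$, it follows that

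$$\mathbb E\,\alpha(\xi)\alpha(\xi')\le(\mathbb E\alpha)^{1+\tau},\qquad\tau=\frac{1-\rho}{1+\rho}.\tag{6}$$

### C.1 A randomly perturbed sphere

**Lemma C.1.** *There are constants $K,c_*>0$ such that, for every sufficiently small $\delta>0$, there is a measurable map $\xi\mapsto\mu(\xi)\in\mathcal P$ with these properties.*

1. *The law of $\mu(\xi)$ is $G$-invariant.*
2. *$\mathbb E\,W_p(\mu(\xi),\mu(\xi'))\le C\delta\sqrt{1-\rho}$.*
3. *With probability at least $3/4$, every $u\in G$ with $\|u-I\|\ge K\delta$ satisfies $W_1(u\mu(\xi),\mu(\xi))\ge c_*\delta$.*

*Proof.* Let $\omega$ be the uniform probability measure on the unit sphere. Let $B_\theta$ be the cap of Euclidean radius $\delta$ around $\theta$, and put $v_0=\omega(B_\theta)\asymp\delta^{k-1}$. Let $\mathcal A$ be the operator that averages over these caps. It is Hilbert–Schmidt and is a contraction on every $L^s(\omega)$, $s\ge1$. Since $\omega(B_\theta\triangle B_{\theta'})\le Cv_0|\theta-\theta'|/\delta$, it maps functions bounded by one to $(C/\delta)$-Lipschitz functions.

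For an orthonormal basis $(\phi_j)$ of $L^2(\omega)$, define

$$Z=\sqrt{v_0}\sum_j\xi_j\,\mathcal A\phi_j,\qquad f=\mathcal A(\tanh Z).$$

The series converges almost surely in $L^2(\omega)$. The Gaussian field $Z$ has covariance $\omega(B_\theta\cap B_{\theta'})/v_0$, so it has unit variance and a $G$-invariant law. For $\delta\le1/4$, let $\mu(\xi)$ be the image of $\omega$ under

$$\theta\longmapsto\big(\tfrac12+\delta f(\theta)\big)\,\theta.$$

Property 1 follows because $\mathcal A$ commutes with $G$. Radial transport gives

$$W_p(\mu(\xi),\mu(\xi'))\le\delta\|f-f'\|_p\le\delta\|Z-Z'\|_p.$$

Each $Z(\theta)-Z'(\theta)$ is Gaussian with variance $2(1-\rho)$, which gives property 2.

For property 3, note that $|f|\le1$ and $\mathbb Ef(\theta)=0$. With $\zeta$ standard normal,

$$\mathbb E\,f(\theta)Z(\theta)=\mathbb E[\zeta\tanh\zeta]\int_{B_\theta}\frac{\omega(B_\theta\cap B_{\theta'})}{v_0^2}\,d\omega(\theta')\ge c.$$

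Indeed, the intersection contains a cap of radius $\delta/2$ whenever $|\theta-\theta'|\le\delta/2$. By Cauchy–Schwarz, $\mathbb Ef(\theta)^2\ge c_0>0$. If $|\theta-\theta'|>4\delta$, then $f(\theta)$ and $f(\theta')$ are independent, and so

$$\mathbb E|f(\theta)-f(\theta')|\ge\tfrac12\mathbb E|f(\theta)-f(\theta')|^2\ge c_0.$$

We have $|u\theta-\theta|\ge\|u-I\|\,|\langle\theta,e\rangle|$, where $e$ is a top right singular vector of $u-I$. Choose $K$ so that $|\langle\theta,e\rangle|>4/K$ on at least half of the sphere. Then $\mathbb E\|f-f\circ u\|_1\ge c_0/2$ whenever $\|u-I\|\ge K\delta$.

The quantity $\|f-f\circ u\|_1$ is $2\sqrt{v_0}$-Lipschitz under $\ell_2$ perturbations of $\xi$. By Gaussian concentration, it falls below $c_0/4$ with probability at most $e^{-c/v_0}$. Take a union bound over a $c'\delta$-net of $\{u:\|u-I\|\ge K\delta\}$, which has $O(\delta^{-D})$ points. Since $f$ is $(C/\delta)$-Lipschitz, a small constant $c'$ lets us pass from the net to all such $u$. Thus, for small $\delta$, with probability at least $3/4$,

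$$\|f-f\circ u\|_1\ge c_0/8\qquad\text{whenever }\|u-I\|\ge K\delta.$$

Finally, the function $x\mapsto\big||x|-\tfrac12-\delta f(x/|x|)\big|$ is $C$-Lipschitz on the annulus $1/4\le|x|\le3/4$. Its integral is zero under $\mu(\xi)$ and is $\delta\|f-f\circ u\|_1$ under $u\mu(\xi)$. This proves property 3. ∎

### C.2 Proof of the lower bound in Theorem 4.1

Let $F$ have size $m$, and suppose $\Delta_L(F)\le c_*\delta/32$ for some $\delta$ covered by Lemma C.1. Put $\mu=\mu(\xi)$ and $\mu'=\mu(\xi')$. Construct $\nu=\nu_\mu$ and $\nu'=\nu_{\mu'}$ by (3), using independent auxiliary randomness.

Set $1-\rho=c_2/L^2$. For a small constant $c_2$ and sufficiently small $\eta$, Lemmas B.1 and C.1 give

$$\mathbb E\,\mathcal W(\nu\cdot\mu,\nu'\cdot\mu)\le c_*\delta/8.\tag{7}$$

Let $v\asymp\delta^D$ be the Haar measure of a ball of radius $2K\delta$ in $G$. For $a\in G$, let $b(a)$ and $b'(a)$ be the masses that $\nu$ and $\nu'$ give to that ball centered at $a$. We bound the overlap

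$$J=\mathbb E\int_G\min\{b(a),b'(a)\}\,da$$

from both sides.

(*Transferability makes the overlap large*) By (7) and Markov's inequality, with probability at least $1/2$ we have both property 3 of Lemma C.1 and $\mathcal W(\nu\cdot\mu,\nu'\cdot\mu)\le c_*\delta/2$. On this event, some coupling $(g,g')$ of $\nu$ and $\nu'$ has $\mathbb E\,W_1(g\mu,g'\mu)\le c_*\delta/2$. Property 3 then shows that $\|g-g'\|<K\delta$ with probability at least $1/2$ under the coupling.

When this happens, every $a$ within $K\delta$ of $g$ is within $2K\delta$ of both $g$ and $g'$. Moreover, $\min\{b(a),b'(a)\}$ is at least the coupling probability that both are within $2K\delta$ of $a$. Integrating over $a$ gives

$$J\ge c_3v\tag{8}$$

for a constant $c_3\in(0,1)$.

(*Few poses make the overlap small*) The law of $\mu$ is invariant, so $U\mu$ is independent of $U$ in (3). Hence the index $j$ is independent of $U$. Given $j$, each atom $g_i(X_j)U$ is Haar distributed. For every $a$, it follows that

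$$\mathbb E\,b(a)=v,\qquad\mathbb P(b(a)>0)\le mv.$$

For $t>0$, apply (6) to $\alpha(\xi)=\mathbb P(b(a)>t\mid\xi)$. This gives

$$\mathbb P\big(b(a)>t,\ b'(a)>t\big)\le(mv)^\tau\,\mathbb P(b(a)>t).$$

Integrating over $t$ and $a$ yields $J\le(mv)^\tau v$.

Comparing with (8), and using $\tau\ge c_2/(2L^2)$, we obtain

$$Cm\delta^D\ge mv\ge c_3^{1/\tau}\ge e^{-CL^2}.$$

This is false for $\delta=c\,e^{-C'L^2}m^{-1/D}$, with $c$ small and $C'$ large. For that value of $\delta$, every frame of size $m$ has $\Delta_L(F)>c_*\delta/32$. ∎

## D DeepSet backbones: proof of Corollary 5.1

The defect enters the lower bounds only through Lemma B.1, which uses only backbones that are $1$-Lipschitz for $W_1$. It suffices to approximate each such $h$ uniformly by normalized ReLU DeepSets with the same Lipschitz bound.

Fix $\eta>0$. Choose finitely many $1$-Lipschitz functions $\phi_j$, each a minimum of maxima of affine functions, that form a uniform $\eta$-net of the $1$-Lipschitz functions on the ball modulo constants. By duality,

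$$\varrho(\mu,\mu')=\max_j\Big|\int\phi_j\,d(\mu-\mu')\Big|$$

satisfies $W_1-2\eta\le\varrho\le W_1$. For a finite $\eta$-net $(\mu_i)$ of $\mathcal P$, put

$$\widetilde h(\mu)=\min_i\{h(\mu_i)+\varrho(\mu,\mu_i)\}.$$

This function is $1$-Lipschitz for $W_1$ and lies within $2\eta$ of $h$. ReLU networks compute finite minima and maxima exactly, so $\widetilde h$ is a normalized DeepSet with feature map $(\phi_j)_j$.

Finally, the clouds in (3) may be taken from any family whose empirical measures are dense in $\mathcal P$. Discarding small clouds and null sets preserves this density. ∎

## E Limitations

The frames in Theorem 3.1 come from a topological existence argument. We count backbone evaluations and give no efficient algorithm for finding the poses. All bounds concern the worst case over backbones and inputs, so a particular trained network or data distribution may behave better. They do not constrain architectures that build invariance into their layers, such as the DS-CI model analyzed in [1]. The exponents in $m$ are sharp, but we have not determined the optimal dependence on $L$ or $k$.
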